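\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\one}{\mathbf 1}
\newcommand{\abc}{\mathcal A}
\newcommand{\Ai}{\mathrm{Ai}}
\newcommand{\FTW}{F_{TW}}

\begin{document}

\title[Optimality regions and fluctuations: short proofs]{Optimality regions and fluctuations near the soft edge of Bernoulli last passage models: short proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give short proofs of the theorems of Georgiou and Ortmann on optimality regions near the soft edge, for independent Bernoulli weights and for uniformly random words. We do the same for their Tracy--Widom theorem, which concerns independent weights at zero penalty, and we correct two constants in its statement. The bounds on regions use only elementary probability, and for independent weights they come with a smaller exponent. The Tracy--Widom law is derived, for every width $n/p-xn^a$ with $x>0$ and $1/2<a<1$, from one determinant and the convexity of one potential. No limit theorem for random matrices or last passage times is assumed.
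\end{abstract}

\maketitle

\section{Introduction}

\subsection{The two growth models}
Attach a weight $\omega_{i,j}\in\{0,1\}$ to each site with $i,j\ge1$, and consider paths from $(0,0)$ to $(m,n)$ with steps $e_1$, $e_2$ and $e_1+e_2$. A diagonal step is a \emph{match} if it lands on a site of weight $1$, and a \emph{mismatch} otherwise. The other steps are \emph{gaps}. A path earns $1$ per match, and it pays $\alpha\ge0$ per mismatch and $\beta\ge0$ per gap. We write $G_{m,n}$ for the best score when $\alpha=\beta=0$. It is the length of a longest \emph{chain} in $[1,m]\times[1,n]$, that is, a sequence of sites of weight $1$ that increases strictly in both coordinates.

In the \emph{independent model} \cite{Se97} the weights are i.i.d.\ Bernoulli$(p)$. In the \emph{alignment model} we draw two independent infinite words with i.i.d.\ uniform letters from a finite alphabet $\abc$. Then $\omega_{i,j}=1$ means that letter $i$ of the first word equals letter $j$ of the second, and we put $p=1/|\abc|$. In both models about $n/p$ columns are needed to match all $n$ rows. The direction $m\sim n/p$ is the \emph{soft edge}.

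\subsection{Edge results}
For the independent model away from the edge, Tracy--Widom fluctuations go back to \cite{MN,PS}. At width $n/p-xn^a$, a law of large numbers is in \cite{Ge}, and Georgiou and Ortmann \cite[Theorem 2.4]{GO} state a Tracy--Widom limit for $1/2<a\le5/7$. They pass through an exclusion process to geometric last passage percolation, invert a nonlinear change of parameters, and apply the theorem of Bodineau and Martin \cite{BM}. That theorem rests in turn on strong approximation by Brownian motion, on the identity between Brownian last passage times and GUE eigenvalues, and on GUE edge asymptotics. Later, Dauvergne, Nica and Vir\'ag \cite{DNV} treated the geometric model at all aspect ratios, by steepest descent along parameter-dependent contours. Their work can replace \cite{BM} in this scheme and reaches larger $a$. So what we contribute to the fluctuation theorem is the proof.

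We verify a determinant formula for the law of $G_{m,n}$ by induction on $m$. This determinant is built from the lowest eigenfunctions of a Schr\"odinger operator with a convex potential. After rescaling, the potential converges to its tangent line, which gives the Airy operator. It also lies above that line, and this is the only global estimate we need.

Taking limits of spectral projections through the underlying operators is the method of Borodin and Olshanski \cite{BO}. Bornemann \cite{Bo} developed it for differential operators and obtained strong convergence. He pointed out that a comparably short argument for the convergence of the determinants was missing. In our setting, convexity and the Feynman--Kac formula supply one. For earlier uses of heat kernels at a spectral edge, see \cite{DLMS,GS}.

\subsection{Optimality regions}
The quadrant of penalties $(\alpha,\beta)$ splits into \emph{optimality regions} according to which paths are best, and these can be counted along the axis $\alpha=0$ \cite{GBN}. On that axis the best score is a convex, piecewise linear function of $\beta$. As in \cite[Section 3]{GO}, we define $R_{m,n}$ as the number of its breakpoints in $(0,\infty)$, the \emph{critical penalties}. They cut the axis into $R_{m,n}+1$ intervals.

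The worst case bound $R_{n,n}=O(n^{2/3})$ is due to \cite{GBN}, and was refined in \cite{FSS}. Near the soft edge, \cite{GO} obtains smaller bounds by controlling matches and gaps separately. For the independent model that argument uses the exclusion process coupling and the law of large numbers of \cite{Ge}. We control a single quantity instead: the least number of mismatches on a path with no vertical step. Estimates for sums of independent variables then suffice.

\subsection{Outline}
Section \ref{s:res} lists the results, and Section \ref{s:det} has two deterministic lemmas. Section \ref{s:ind} treats the independent model and Section \ref{s:al} the alignment model. The proofs for regions and for fluctuations share only Lemma \ref{l:walk}. No result of \cite{GO}, \cite{Ge}, \cite{BM} or \cite{DNV} is used.

\subsection{Notation}
The parameter $p\in(0,1)$ is fixed, $q=1-p$, and $\Phi$ is the standard normal distribution function. The Tracy--Widom distribution function \cite{TW} is
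\[
\FTW(s)=\det(1-K_{\Ai})_{L^2(s,\infty)},\qquad K_{\Ai}(u,v)=\int_0^\infty\Ai(u+\lambda)\Ai(v+\lambda)\,d\lambda .
\]
Theorem numbers for \cite{GO} refer to its arXiv version.

\section{Results}\label{s:res}

\subsection{Independent model}

\begin{theorem}\label{t:reg}
In the independent model let $m=\lfloor n/p-xn^a\rfloor$, with $x\in\R$ and $a\in(0,1)$.
\begin{enumerate}
\item Suppose $a\le1/2$. Put $\vartheta=1/2$ if $a<1/2$, and $\vartheta=\Phi(xp/\sqrt q)$ if $a=1/2$. For every integer $k\ge1$,
\[
\varlimsup_{n\to\infty}\P\{n-G_{m,n}\ge k\}\le\vartheta^k,\qquad
\varlimsup_{n\to\infty}\P\{R_{m,n}\ge k\}\le\vartheta^{2k}.
\]
Moreover $\varlimsup_n\E R_{m,n}\le\vartheta^2/(1-\vartheta^2)$.
\item Suppose $a>1/2$. There is a constant $C=C(x,p)$ such that
\[
\lim_{n\to\infty}\P\{R_{m,n}>Cn^{2(2a-1)/3}\}=0 .
\]
\end{enumerate}
\end{theorem}

The exponent $2(2a-1)/3$ is smaller than both exponents $2a-1$ and $2a/3$ of \cite{GO}. Hence Theorem \ref{t:reg} contains Theorem 2.1, Corollary 2.2 and Theorem 2.3 of that paper.

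\begin{theorem}\label{t:tw}
In the independent model let $m=m_n$ be integers such that $(n-pm)/\sqrt n\to+\infty$ and $(n-pm)/n\to0$. Put $\mu=(\sqrt n-\sqrt{pm})^2/q$. For every $s\in\R$,
\[
\lim_{n\to\infty}\P\{G_{m,n}\le n-\mu+s\mu^{1/3}\}=\FTW(s).
\]
\end{theorem}

This covers $m=\lfloor n/p-xn^a\rfloor$ for all $x>0$ and $a\in(1/2,1)$. In the parametrisation of \cite{GO} it takes the following form.

\begin{corollary}\label{c:tw}
In the independent model let $1/2<a\le5/7$ and $s,c\in\R$. Put
\[
x=\frac2{\sqrt p}\Big(\frac qp\Big)^a,\qquad
y(s)=s\,\frac{q}{p^{3/2}}\Big(\frac pq\Big)^{\frac{1+a}3},\qquad
m=\Big\lfloor\frac np-xn^a-y(s)n^{\frac{2-a}3}\Big\rfloor .
\]
Then
\[
\lim_{n\to\infty}\P\Big\{G_{m,n}\le n-\Big(\frac{qn}p\Big)^{2a-1}+cn^{3a-2}\Big\}=
\begin{cases}
\FTW(s),&a<5/7,\\
\FTW\big(s+q/\sqrt p+c(p/q)^{1/7}\big),&a=5/7.
\end{cases}
\]
\end{corollary}

\begin{remark}
The corollary evaluates every limit in \cite[Theorem 2.4]{GO}, where $c=0$ for $a<2/3$ and $c=ax(q/p)^{2a-2}$ for $2/3\le a\le5/7$. It shows that two constants printed there must be changed to obtain the limit $\FTW(s)$.

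First, the function called $y(s)$ in \cite{GO} is our $y(p^2s/q^2)$, so the two agree only for $p=1/2$. The discrepancy arises in the approximate inverse $\ell(N)$ of that proof, whose last coefficient should be $y(p/q)^{(5-a)/3}$.

Second, $c$ has no effect for $a<5/7$, which is the range treated by the argument in \cite{GO}. At $a=5/7$ the correct choice is $c=-\sqrt p\,(q/p)^{8/7}$.
\end{remark}

\subsection{Alignment model}
Let $g(n)=\sqrt{n\log n}$ if $a\le1/2$, and $g(n)=n^a$ if $a>1/2$.

\begin{theorem}\label{t:al}
In the alignment model with $|\abc|\ge2$, let $m=\lfloor|\abc|n-xn^a\rfloor$, with $x>0$ and $a\in(0,1)$. Put $\gamma=0$ if $a\le1/2$, and $\gamma=x/(|\abc|-1)$ if $a>1/2$. Then
\[
\varlimsup_{n\to\infty}\frac{R_{m,n}}{g(n)^{2/3}}\le\frac32\gamma^{2/3}\quad\text{a.s.},\qquad
\varlimsup_{n\to\infty}\frac{\E R_{m,n}}{g(n)^{2/3}}\le\frac32\gamma^{2/3}.
\]
\end{theorem}

The constant vanishes as $|\abc|\to\infty$, so this contains \cite[Theorems 2.7 and 2.8]{GO}. The score estimate \cite[Theorem 2.6]{GO}, which serves there as a step towards these bounds, is not needed and we do not reprove it.

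\section{Bounds that hold in every environment}\label{s:det}

For $m\ge n$, let $M_{m,n}$ be the least number of mismatches on a path from $(0,0)$ to $(m,n)$ with no vertical step. Such a path has $n$ diagonal steps, so
\begin{equation}\label{e:GM}
n-G_{m,n}\le M_{m,n}\le n .
\end{equation}
The first lemma is the slope counting argument of \cite{GBN,FSS}, expressed through $M_{m,n}$.

\begin{lemma}\label{l:count}
If $m\ge n$, then $R_{m,n}\le\frac12M_{m,n}$ and $R_{m,n}\le\frac32M_{m,n}^{2/3}$.
\end{lemma}

\begin{proof}
Drop the subscripts. A path with $z$ matches and $v$ vertical steps has $m-n+2v$ gaps, and $z+v\le n$. At $\alpha=0$ the best score is therefore $-\beta(m-n)+\max(z-2\beta v)$. Let $(z_0,v_0),\dots,(z_R,v_R)$ give the successive linear pieces of this maximum, with breakpoints $0<\beta_1<\dots<\beta_R$. For large $\beta$ an optimal path has no vertical step, so $(z_R,v_R)=(n-M,0)$.

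Convexity gives $v_{i-1}>v_i$, and continuity gives $z_{i-1}-z_i=2\beta_i(v_{i-1}-v_i)$. Thus the $R$ pairs $(z_{i-1}-z_i,\,v_{i-1}-v_i)$ are distinct pairs of positive integers. All their entries add up to
\[
z_0+v_0-(n-M)\le M .
\]
In particular $2R\le M$. For any $t>0$, at most $t^2/2$ of the pairs have sum at most $t$, and at most $M/t$ have a larger sum. If $M>0$, take $t=M^{1/3}$.
\end{proof}

\subsection{The greedy path}
Define
\begin{equation}\label{e:greedy}
S_0=0,\qquad S_t=S_{t-1}+\omega_{t,S_{t-1}+1},\qquad D_m=\max_{0\le t\le m}|S_t-pt| .
\end{equation}
The path $t\mapsto(t,S_t)$ consists of matches and horizontal steps. In \cite[Section 3.1]{GO} the greedy rule is started after a diagonal stretch. We put that stretch at the end, so that one walk serves for all $n$.

\begin{lemma}\label{l:greedy}
If $m\ge n$, then $M_{m,n}\le1+(|n-pm|+D_m)/q$.
\end{lemma}

\begin{proof}
Let $h=\lceil(|n-pm|+D_m)/q\rceil$. By \eqref{e:GM} we may assume $h\le n$. Then $S_{m-h}\ge p(m-h)-D_m\ge n-h$. Follow the greedy path until it reaches row $n-h$, move horizontally to $(m-h,n-h)$, and finish with $h$ diagonal steps. Only those last $h$ steps can be mismatches.
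\end{proof}

\section{The independent model}\label{s:ind}

Let $\xi_{t,l}$, $t,l\ge1$, be i.i.d.\ Bernoulli$(p)$, and put
\[
X_k(m)=\max_{1\le l_1\le\dots\le l_m\le k}\ \sum_{t=1}^m\xi_{t,l_t}.
\]
We call $t$ the time and $l$ the level. Splitting according to $l_{m+1}$ gives
\begin{equation}\label{e:rec}
X_k(0)=0,\qquad X_k(m+1)=\max_{l\le k}\{X_l(m)+\xi_{m+1,l}\}.
\end{equation}
This is the Sepp\"al\"ainen--Johansson model \cite{Se98,Jo}. The next lemma takes the place of the particle couplings of \cite{PS,Ge,GO}.

\begin{lemma}\label{l:walk}
For $1\le k\le n$ and $m\ge1$,
\begin{equation}\label{e:G}
\P\{G_{m,n}\le n-k\}=\P\{X_k(m)\le n-k\}.
\end{equation}
If also $m\ge n$, then
\begin{equation}\label{e:M}
\P\{M_{m,n}\ge k\}=\P\{X_k(m-k+1)\le n-k\}.
\end{equation}
\end{lemma}

\begin{proof}
Let $Z_k(m)$ be the largest $z\ge0$ with $G_{m,z+k-1}\ge z$. It is nondecreasing in $k$ and $m$, and $Z_k(0)=0$. Deleting a row lowers $G$ by at most one, so the defining inequality holds for all $0\le z\le Z_k(m)$. Testing $z=n-k+1$ shows that $G_{m,n}\le n-k$ if and only if $Z_k(m)\le n-k$. We claim that
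\begin{equation}\label{e:Z}
Z_k(m+1)=\max_{l\le k}\{Z_l(m)+\omega_{m+1,Z_l(m)+l}\}.
\end{equation}

A chain realising $Z_l(m)$ can be extended by the site $(m+1,Z_l(m)+l)$ when that site has weight $1$. This gives ``$\ge$''. For ``$\le$'' we may suppose that $z=Z_k(m+1)>Z_k(m)$. A chain of length $z$ in $[1,m+1]\times[1,z+k-1]$ must then end at a site $(m+1,z+l-1)$ with $1\le l\le k$. Removing this site shows that $z-1\le Z_l(m)\le Z_k(m)\le z-1$. So the $l$-th term on the right of \eqref{e:Z} equals $z$, and the claim follows.

The rows $Z_l(m)+l$, $l\ge1$, are distinct and are determined by the first $m$ columns. Given those columns, the weights in \eqref{e:Z} are therefore i.i.d.\ Bernoulli$(p)$. By \eqref{e:rec}, $Z$ and $X$ have the same law. This proves \eqref{e:G}.

The $j$-th diagonal step of a path with no vertical step lands at $(j+l_j-1,j)$, where $1\le l_1\le\dots\le l_n\le m-n+1$, and every such sequence occurs. Hence $n-M_{m,n}$ has the law of $X_{m-n+1}(n)$. By \eqref{e:G} and the symmetry between rows and columns,
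\[
\P\{X_{m-n+1}(n)\le n-k\}=\P\{G_{n,m-k+1}\le n-k\}=\P\{G_{m-k+1,n}\le n-k\}.
\]
Another application of \eqref{e:G} gives \eqref{e:M}.
\end{proof}

\subsection{Proof of Theorem \ref{t:reg}}
Write $B_t$ for a Binomial$(t,p)$ variable, and take $n$ large enough that $m\ge n$.

(1) The $k$ constant choices of level give $k$ independent sums, each at most $X_k$. By \eqref{e:M}, for $1\le k\le n$,
\[
\P\{M_{m,n}\ge k\}\le\P\{B_{m-k+1}\le n-k\}^k\le\vartheta_n^k,\qquad\text{where }\vartheta_n=\P\{B_m<n\}.
\]
For $k>n$ the probability on the left is zero. The central limit theorem gives $\vartheta_n\to\vartheta<1$. Now \eqref{e:GM} and Lemma \ref{l:count} give $\P\{n-G_{m,n}\ge k\}\le\vartheta_n^k$ and $\P\{R_{m,n}\ge k\}\le\vartheta_n^{2k}$. Summing the second bound over $k\ge1$ bounds the expectation.

(2) Let $b=\lceil Kn^{2a-1}\rceil$, with $K>0$ chosen below. Put $k=2b$ and $\ell=\lfloor(m-k+1)/b\rfloor$, so that $\ell\to\infty$. Cut the first $b\ell$ times into $b$ blocks of length $\ell$, and in block $j$ use the better of the levels $2j-1$ and $2j$. This gives
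\[
X_k(m-k+1)\ge Y_1+\dots+Y_b ,
\]
where the $Y_j$ are independent copies of $\max(B_\ell,B_\ell')$, with $B'_\ell$ an independent copy of $B_\ell$. By the central limit theorem there is $c_p>0$ such that, for large $\ell$,
\[
\E Y_j=p\ell+\tfrac12\E|B_\ell-B'_\ell|\ge p\ell+c_p\sqrt\ell .
\]
Also $\operatorname{Var}Y_j\le\E(Y_j-p\ell)^2\le2pq\ell\le\ell$. So the sum has variance at most $m$, and its mean is at least
\[
pm-3b+c_pb\sqrt\ell=n+\big(c_p\sqrt{K/p}-px+o(1)\big)n^a .
\]
Choose $K$ with $c_p\sqrt{K/p}-px>1$. By \eqref{e:M} and Chebyshev's inequality, $\P\{M_{m,n}\ge2b\}\le m/n^{2a}$ for large $n$, and this tends to zero. On the complementary event, Lemma \ref{l:count} gives $R_{m,n}\le\frac32(2b)^{2/3}$. \qed

\subsection{A determinant for the passage time}
The next formula is equivalent, through the coupling in \cite{Ge,GO}, to the duality between geometric last passage percolation and the Jacobi ensemble in \cite[Theorem 2.5]{BCMS}, which is proved there with Schur functions. We check it directly, in the manner of Sch\"utz \cite{Sc}. Determinants like the one in Step 1 appear in \cite{Wa,DW}.

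\begin{lemma}\label{l:det}
Let $1\le k\le n\le m$. Let $P_0,P_1,\dots$ be the orthonormal polynomials for the weight $w(t)=t^{n-k}(1-t)^{m-n}$ on $(0,1)$. Then
\[
\P\{G_{m,n}\le n-k\}=\det\Big[\int_p^1P_i(t)P_j(t)w(t)\,dt\Big]_{i,j=0}^{k-1}.
\]
\end{lemma}

\begin{proof}
\textbf{Step 1: induction on time.} For $m\ge0$ and $i\ge1$, let $f_i^m(r)$ be the coefficient of $\zeta^r$ in the power series
\begin{equation}\label{e:gf}
(1-p+p\zeta)^{m+i-1}(1-\zeta)^{-i},
\end{equation}
with $f_i^m(r)=0$ for $r<0$. Write $\Delta f(r)=f(r+1)-f(r)$. For $\mathbf r\in\Z^k$ put
\[
\phi_m(\mathbf r)=\P\{X_j(m)\le r_j\text{ for all }j\le k\},\qquad
d_m(\mathbf r)=\det\big[\Delta^{j-1}f_i^m(r_j)\big]_{i,j=1}^k .
\]
We show that $\phi_m(\mathbf r)=d_m(\mathbf r)$ whenever $\mathbf r$ is \emph{ordered}, meaning $r_1\le\dots\le r_k$.

Let $m=0$. If $r_1<0$, then $\phi_0=0$ and the first column of the matrix vanishes. Suppose $r_1\ge0$, so that $\phi_0=1$. Expanding \eqref{e:gf} in powers of $1-\zeta$ shows that, on $r\ge0$, $f_i^0$ is a polynomial with leading term $r^{i-1}/(i-1)!$. So the matrix is triangular with unit diagonal, and $d_0=1$.

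Let $\boldsymbol\xi$ be a vector of $k$ independent Bernoulli$(p)$ variables. For ordered $\mathbf r$,
\[
\phi_{m+1}(\mathbf r)=\E\,\phi_m(\mathbf r-\boldsymbol\xi),\qquad d_{m+1}(\mathbf r)=\E\,d_m(\mathbf r-\boldsymbol\xi).
\]
The first identity follows from \eqref{e:rec}. The second follows from $f_i^{m+1}(r)=qf_i^m(r)+pf_i^m(r-1)$ and linearity in each column.

The vector $\mathbf r'=\mathbf r-\boldsymbol\xi$ need not be ordered, but it satisfies $r_i'\le r_j'+1$ for $i<j$. If it is not ordered, pick $j$ with $r'_j=r'_{j+1}+1$ and lower $r_j'$ by one. This move does not change $\phi_m$, because $X_j\le X_{j+1}$. It does not change $d_m$, because it subtracts column $j+1$ from column $j$. It also preserves the inequalities $r_i'\le r_j'+1$ and the smallest coordinate, so finitely many moves lead to an ordered vector. Hence $\phi_m(\mathbf r')=d_m(\mathbf r')$, which completes the induction.

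\textbf{Step 2: dependence on $p$.} Take every $r_j$ equal to $n-k$. By \eqref{e:G} and column operations,
\[
\P\{G_{m,n}\le n-k\}=\det\big[f_i^m(n-k+j-1)\big]_{i,j=1}^k .
\]
All the arguments lie in $[0,m-1]$. Regard \eqref{e:gf} as a function of $p$. Its derivatives of order less than $i$ at $p=1$ are divisible by $\zeta^m$, and its $i$-th derivative is a constant times $(1-p+p\zeta)^{m-1}$. Taylor's formula at $p=1$ therefore gives
\[
f_i^m(r)=C_{i,m,r}\int_p^1(t-p)^{i-1}t^r(1-t)^{m-1-r}\,dt,\qquad0\le r\le m-1,
\]
with $C_{i,m,r}=i\binom{m+i-1}{i}\binom{m-1}{r}$. Up to a factor independent of $p$, our probability is thus
\[
\det\Big[\int_p^1(t-p)^{i-1}\cdot t^{j-1}(1-t)^{k-j}\cdot w(t)\,dt\Big]_{i,j=1}^k .
\]
Both families $(t-p)^{i-1}$ and $t^{j-1}(1-t)^{k-j}$ arise from $1,t,\dots,t^{k-1}$ by triangular matrices with unit diagonal. Replacing each family by $P_0,\dots,P_{k-1}$ proves the lemma up to a factor independent of $p$. As $p\downarrow0$ both sides of the asserted formula tend to $1$, so that factor is $1$.
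\end{proof}

\subsection{Potentials that lie above a line}
We use three textbook facts.
\begin{enumerate}
\item[(a)] The Airy operator $H=-d^2/du^2+u+s$ is essentially self-adjoint on $C_c^\infty(\R)$ and has no eigenvalues. Its spectral projection $\Pi=\one_{(-\infty,0)}(H)$ has kernel $K_{\Ai}(u+s,v+s)$. See for example \cite[Lemma A.7]{Bo}.
\item[(b)] Suppose $H_n,H$ are self-adjoint, $(H_n-\mathrm i)^{-1}\to(H-\mathrm i)^{-1}$ strongly, and $0$ is not an eigenvalue of $H$. Then $f(H_n)\to f(H)$ strongly for every bounded $f$ that is continuous except for a jump at $0$ \cite[Section VIII.7]{RS}.
\item[(c)] (Feynman--Kac \cite{Si}.) Let $V$ be continuous and bounded below on an open interval $I$, and put $V=+\infty$ off $I$. The Dirichlet operator $-d^2/du^2+V$ on $I$ has time one heat kernel
\[
\frac{e^{-(u-v)^2/4}}{\sqrt{4\pi}}\ \E\exp\Big(-\int_0^1V\big((1-t)u+tv+\sqrt2\,W_t\big)\,dt\Big),
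\]
where $W$ is a standard Brownian bridge.
\end{enumerate}
Let $\chi$ denote multiplication by $\one_{(0,\infty)}$ on $L^2(\R)$.

\begin{lemma}\label{l:airy}
Let $V_n$ be continuous on a bounded open interval $I_n$ and equal to $+\infty$ elsewhere. Suppose that $V_n(u)\to u+s$ uniformly on compact subsets of $\R$, and that there is a constant $C$ with
\begin{equation}\label{e:line}
V_n(u)\ge u-C\qquad\text{for all $n$ and $u$.}
\end{equation}
Let $H_n=-d^2/du^2+V_n$ be the Dirichlet operator on $I_n$, and let $\Pi_n$ be the orthogonal projection of $L^2(\R)$ onto its negative spectral subspace. Then $\det(1-\chi\Pi_n\chi)\to\FTW(s)$.
\end{lemma}

\begin{proof}
Extend $H_n$ by the identity on $L^2(\R\setminus I_n)$, so that $\Pi_n=\one_{(-\infty,0)}(H_n)$. For $\varphi\in C_c^\infty(\R)$ and large $n$,
\[
\|(H_n-\mathrm i)^{-1}(H-\mathrm i)\varphi-\varphi\|\le\|(H-H_n)\varphi\|\longrightarrow0 .
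\]
By (a) the functions $(H-\mathrm i)\varphi$ are dense, so the resolvents converge strongly. Put $f(\lambda)=e^\lambda\one_{\{\lambda<0\}}$. By (b), $\Pi_n\to\Pi$ and $f(H_n)\to f(H)$ strongly.

Let $Q_n(u,v)$ be $\one_{\{u>0\}}$ times the kernel in (c) for $V=V_n$. Since $\Pi_n=e^{-H_n}f(H_n)$, and $f(H_n)$ has range in $L^2(I_n)$, we have
\begin{equation}\label{e:fac}
\chi\Pi_n=Q_nf(H_n).
\end{equation}
By \eqref{e:line}, the exponential under the expectation in (c) is at most the integrable random variable $\exp(C-\frac{u+v}2-\sqrt2\int_0^1W_t\,dt)$. So $Q_n(u,v)$ converges pointwise by dominated convergence, and
\[
0\le Q_n(u,v)\le C'\,\one_{\{u>0\}}\,e^{-u}\,e^{-(v-u)^2/4-(v-u)/2}.
\]
The right side lies in $L^2(\R^2)$. Hence $Q_n$ converges in Hilbert--Schmidt norm.

Multiplication by a strongly convergent sequence of self-adjoint contractions preserves Hilbert--Schmidt convergence. By \eqref{e:fac}, $\chi\Pi_n$ therefore converges in that norm, and the limit must be its strong limit $\chi\Pi$. Thus $\chi\Pi_n\chi=(\chi\Pi_n)(\chi\Pi_n)^*\to\chi\Pi\chi$ in trace norm. The determinants converge to $\det(1-\chi\Pi\chi)$, which is $\FTW(s)$ by (a).
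\end{proof}

\subsection{Proof of Theorem \ref{t:tw}}
The hypotheses give $\mu\to\infty$, $\mu=o(m)$ and $n\sim pm$. With $k=\lceil\mu-s\mu^{1/3}\rceil$, the event in the theorem is $\{G_{m,n}\le n-k\}$. Put $A=n-k\sim pm$ and $B=m-n\sim qm$, and take $n$ large.

\textbf{Step 1: the operator.} Substitute $t=\sin^2\theta$ in Lemma \ref{l:det}, and define $\theta_0\in(0,\pi/2)$ by $\sin^2\theta_0=p$. The functions
\[
\psi_j(\theta)=\sqrt2\,(\sin\theta)^{A+1/2}(\cos\theta)^{B+1/2}P_j(\sin^2\theta),\qquad j\ge0,
\]
form an orthonormal basis of $L^2(0,\pi/2)$. The differential equation of the Jacobi polynomials \cite[(4.24.2)]{Sz} reads
\[
-\psi_j''+U\psi_j=(m-k+2j+1)^2\psi_j,\qquad U(\theta)=\frac{A^2-\frac14}{\sin^2\theta}+\frac{B^2-\frac14}{\cos^2\theta}.
\]
The $\psi_j$ vanish to high order at both endpoints, so they diagonalise the Dirichlet operator. The eigenvalue is below $(m+k)^2$ exactly when $j<k$.

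For a scale $\kappa>0$, change variables by $\theta=\theta_0-u/\kappa$. Let $I_n$ be the image of $(0,\pi/2)$, and on $I_n$ set
\[
V_n(u)=\kappa^{-2}\big(U(\theta_0-u/\kappa)-(m+k)^2\big).
\]
In the notation of Lemma \ref{l:airy}, $\Pi_n$ projects onto the span of the rescaled $\psi_0,\dots,\psi_{k-1}$. Since $\theta<\theta_0$ corresponds to $u>0$, Lemma \ref{l:det} becomes
\begin{equation}\label{e:fred}
\P\{G_{m,n}\le n-k\}=\det\Big[\delta_{ij}-\int_0^{\theta_0}\psi_i\psi_j\,d\theta\Big]_{i,j=0}^{k-1}=\det(1-\chi\Pi_n\chi).
\end{equation}

\textbf{Step 2: the tangent line.} Since $\sqrt n=\sqrt{pm}+\sqrt{q\mu}$,
\[
\rho:=\frac{qA-pB}{\sqrt{pq}}=\frac{n-pm-qk}{\sqrt{pq}}=2\sqrt{m\mu}+O(\mu^{1/3}).
\]
We have $A^2/p+B^2/q=(A+B)^2+\rho^2$ and $A+B=m-k$. Using $\mu=o(m)$, we get
\begin{align*}
U(\theta_0)-(m+k)^2&=\rho^2-4mk+O(1)=4m\mu^{1/3}(s+o(1)),\\
-U'(\theta_0)&=2\rho\Big(\frac Ap+\frac Bq\Big)+O(1)\sim8m^{3/2}\mu^{1/2}.
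\end{align*}
Choose $\kappa=(-U'(\theta_0))^{1/3}\sim2m^{1/2}\mu^{1/6}$. Then $V_n(0)\to s$ and $V_n'(0)=1$. In a fixed neighbourhood of $\theta_0$ we have $U''=O(m^2)$, so $V_n''=O(m^2/\kappa^4)=O(\mu^{-2/3})$ on compact sets. Hence $V_n(u)\to u+s$ uniformly on compact sets.

Finally, $U$ is convex, because $\sin^{-2}$ and $\cos^{-2}$ are convex on $(0,\pi/2)$. So $V_n(u)\ge V_n(0)+u$ for all $u$, which gives \eqref{e:line}. Lemma \ref{l:airy} and \eqref{e:fred} finish the proof. \qed

\subsection{Proof of Corollary \ref{c:tw}}
Here $\delta=n-pm=pxn^a+py(s)n^{(2-a)/3}+O(1)$ and $(2-a)/3<a$, so Theorem \ref{t:tw} applies. Write $\nu=(qn/p)^{2a-1}$. Note that $3a-2\le(2a-1)/3$, with equality only at $a=5/7$. Expanding the square root and inserting the values of $x$ and $y(s)$, we find
\[
\mu=\frac{\delta^2}{4qn}+\frac{\delta^3}{8qn^2}(1+o(1))
=\nu+s\nu^{1/3}+\sqrt p\,\Big(\frac qp\Big)^{3a-1}n^{3a-2}+o(\nu^{1/3}).
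\]
The threshold $n-\nu+cn^{3a-2}$ therefore equals $n-\mu+s_n\mu^{1/3}$, where
\[
s_n=s+\Big(c+\sqrt p\,\Big(\frac qp\Big)^{3a-1}\Big)\frac{n^{3a-2}}{\nu^{1/3}}+o(1).
\]
The ratio $n^{3a-2}/\nu^{1/3}$ tends to $0$ if $a<5/7$, and it equals $(p/q)^{1/7}$ if $a=5/7$. The corollary follows from Theorem \ref{t:tw}, monotonicity in the threshold and the continuity of $\FTW$. \qed

\section{Optimality regions for random words}\label{s:al}

\subsection{Proof of Theorem \ref{t:al}}
Condition on the whole second word and on the first $t-1$ letters of the first word. This determines $S_{t-1}$ in \eqref{e:greedy}, while letter $t$ of the first word is still uniform. So the increments of $S$ are i.i.d.\ Bernoulli$(p)$. The law of the iterated logarithm gives $D_m=O(\sqrt{n\log\log n})$ almost surely, and Doob's inequality gives $\E D_m^2\le4pqm$. Thus $D_m/g(n)\to0$ almost surely and in mean.

Since $p/q=1/(|\abc|-1)$, we also have $|n-pm|/(q\,g(n))\to\gamma$. By Lemma \ref{l:greedy},
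\[
\varlimsup_{n\to\infty}\frac{M_{m,n}}{g(n)}\le\gamma\quad\text{a.s.},\qquad\varlimsup_{n\to\infty}\frac{\E M_{m,n}}{g(n)}\le\gamma .
\]
Lemma \ref{l:count} gives $R_{m,n}\le\frac32M_{m,n}^{2/3}$, and Jensen's inequality then gives $\E R_{m,n}\le\frac32(\E M_{m,n})^{2/3}$. Both assertions follow. \qed

\end{document}
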